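# Convergence of Federated Learning with Weight and Gradient Quantization: A Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. state a nonconvex convergence bound for federated learning (FL) with local steps, rounded weights and quantized uploads. We give a short, self-contained proof of a corrected form of it. We assume smooth losses, stochastic gradients with bounded variance and second moment, bounded gradient dissimilarity, unbiased uploads, stochastic rounding on a grid through the current iterate, and a small learning rate. The main tool is a descent inequality that retains two gradients, one at the averaged iterate and one at the last broadcast model. It makes consensus recursions unnecessary. A correction cannot be avoided: two terms of the printed bound lack a factor equal to the number of devices, and one rounding term can be omitted only under an extra condition. We give counterexamples for both points. The other numerical constants are unchanged.

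## I. Introduction

A mobile device taking part in FL can save time by running several local steps per round, storing its weights in low precision, and compressing its uploads. Each of these perturbs the training. Chen et al. [1, Theorem 1] bound the combined effect, with device-dependent precisions and aggregation weights, and use the bound to minimize service delay.

Their proof tracks the distance of each local model from the moving average of all local models. This distance couples the devices. It is bounded through an implicit inequality summed over time, using an estimate adapted from earlier work. Upload quantization then requires a second, differently weighted version of the argument.

This paper compares each device only with the model it last received. That comparison involves one device at a time, and it controls both local drift and upload error. It produces one unwanted term, the squared gradient at the broadcast model, which our descent inequality cancels. The contributions are as follows.

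- Under Assumptions 1–4 and an explicit learning-rate restriction, we prove a convergence bound from three lemmas of a few lines each (Theorem 1). No convergence or quantization result is imported.
- We deduce the corrected bound of [1] under the learning-rate conditions used in its derivation (Corollary 1).
- We show that the printed bound is false, so it cannot be proved verbatim, and that each change to it is needed (Proposition 1).

Section II describes the algorithm and Section III states the results. Section IV discusses earlier work and Section V concludes. Appendix A contains the proof, and Appendix B the counterexamples.

## II. Federated Learning with Quantized Weights and Gradients

There are $N$ devices with losses $F_n:\mathbb R^d\to\mathbb R$ and weights $p_n>0$ summing to one. The objective is $F=\sum_n p_nF_n$. Training lasts $K$ iterations, divided into $K/H$ rounds of $H$ local steps. A round that starts from the broadcast model $x$ computes

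$$
y_n^0=x,\qquad y_n^{h+1}=Q_{w,n}\big(y_n^h-\eta\nabla\tilde f_n(y_n^h)\big)\quad(0\le h<H),
$$

and then broadcasts

$$
x^+=x-\sum_n p_nQ_{g,n}(x-y_n^H).
$$

Here $\nabla\tilde f_n$ is a stochastic gradient with batch size $M$. Every gradient evaluation and every quantization uses fresh, independent randomness.

Write $\bar y^h=\sum_np_ny_n^h$. In round $r=0,1,\dots$, set $\bar w^{rH+h}=\bar y^h$ for $0\le h<H$, and let $\bar w^K$ be the final broadcast model. This is the averaged sequence of [1]. Define

$$
S_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\bar w^k)\|^2,\qquad 
\Delta=\mathbb E\big[F(\bar w^0)-F(\bar w^K)\big].
$$

If $F\ge F^\star$, then $\Delta\le F(\bar w^0)-F^\star$.

## III. Convergence Analysis

### A. Assumptions

We work from Appendix A of [1], rather than from the wording in its main text. We take the theorem in the form displayed there as (37), and state the hypotheses in the form in which that proof uses them.

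**Assumption 1 (Smoothness).** Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** For all $n$ and $w$,

$$
\mathbb E\nabla\tilde f_n(w)=\nabla F_n(w),\qquad 
\mathbb E\|\nabla\tilde f_n(w)-\nabla F_n(w)\|^2\le\frac{\sigma^2}{M},\qquad 
\mathbb E\|\nabla\tilde f_n(w)\|^2\le\tau^2.
$$

**Assumption 3 (Quantizers).** For all $z$, $\mathbb EQ_{g,n}(z)=z$ and $\mathbb E\|Q_{g,n}(z)-z\|^2\le\delta_{g,n}\|z\|^2$. The map $Q_{w,n}$ rounds each coordinate, independently and without bias, to a neighboring point of a grid with spacing $\delta_{w,n}$ that contains the current iterate. Spacing zero means no rounding.

The grid condition is the setting of the rounding estimate of Li et al. [2], which appears as Lemma 1 in [1]. It holds, for example, with the grid $x+\delta_{w,n}\mathbb Z^d$.

**Assumption 4 (Dissimilarity).** For all $w$, and for both weightings $a_n=p_n$ and $a_n=p_n^2\delta_{g,n}$,

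$$
\sum_na_n\|\nabla F_n(w)-\nabla F(w)\|^2\le G^2\sum_na_n.
$$

These two forms are used in [1, (28) and (32)]. Both hold if $\|\nabla F_n-\nabla F\|\le G$ for every $n$. The first implies the second when $p_n\delta_{g,n}$ does not depend on $n$.

### B. Convergence Bound

Put

$$
\lambda=\eta LH,\qquad p=\sum_np_n^2,\qquad \bar\delta_g=\sum_np_n^2\delta_{g,n},
$$

$$
s_n=\frac{\eta^2\sigma^2}{M}+\eta\sqrt d\,\tau\delta_{w,n},\qquad 
c_n=\eta L(H-1)p_n+p_n^2\delta_{g,n},\qquad c=\sum_nc_n.
$$

**Theorem 1.** *Under Assumptions 1–4, if $\lambda\le 1/4$ and $6\lambda c\le1$, then*

$$
S_K\le\frac{4\Delta}{\eta K}+\frac L\eta\sum_n(2p_n^2+3c_n)s_n+6\lambda cG^2. \tag{1}
$$

*Proof.* See Appendix A. □

The weight quantizer enters the proof only through its unbiasedness and the noise bound $s_n$. Thus (1) covers every unbiased quantizer satisfying [1, (25)]. It also covers a fixed grid that misses the broadcast model, after adding $d\delta_{w,n}^2/4$ to $s_n$.

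### C. The Bound of Chen et al.

For $\eta=\sqrt{MN/K}$, display (37) of [1] reads $S_K\le T_1+T_2+T_3+T_4$, where

$$
T_1=\frac{4\Delta}{\sqrt{MNK}},\qquad 
T_2=\frac{2LH\sigma^2(2\bar\delta_g+p)}{\sqrt{MNK}},\qquad 
T_3=\frac{12MLH\bar\delta_gG^2}{\sqrt{MNK}},
$$

$$
T_4=2LH\sqrt d\,\tau\sum_np_n^2\delta_{w,n}(1+2\delta_{g,n}).
$$

The meaning of $p$ is read from [1, (36)]. With $\theta=\lambda^2(1+3\lambda\bar\delta_g)/(1-3\lambda^2)$ and $3\lambda^2<1$, the derivation uses $\lambda\bar\delta_g\ge\theta$ and $C_1':=1-3\lambda\bar\delta_g-3\theta\ge1/2$. Clearing denominators turns these into

$$
\lambda\le(1-6\lambda^2)\bar\delta_g,\qquad 9\lambda^2+6\lambda\bar\delta_g\le1. \tag{2}
$$

In [1] the second condition is presented as a consequence of the first. It does not follow from the first, so we list both.

**Corollary 1 (Corrected form of [1, Theorem 1]).** *Under Assumptions 1–4, if $\eta=\sqrt{MN/K}$ satisfies (2), then*

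$$
S_K\le T_1+NT_2+NT_3+T_4+\rho,\qquad 
\rho=3\eta L^2(H-1)\sqrt d\,\tau\sum_np_n\delta_{w,n}. \tag{3}
$$

*The term $\rho$ can be omitted if*

$$
3\eta L\le2p_n(1+2\delta_{g,n})\quad\text{for all }n. \tag{4}
$$

*Condition (4) holds for all sufficiently large $K$. It follows from (2) when $p_n\delta_{g,n}$ does not depend on $n$.*

*Proof.* See Appendix A. □

The factors $N$ also appear when $\eta=\sqrt{MN/K}$ is substituted into [1, (36)], and a term of the form $\rho$ is present in that display. They are lost in the passage to (37). For equal weights, $Np=1$ and $N\bar\delta_g$ is the mean of the $\delta_{g,n}$, so the gradient noise term still has the rate $1/\sqrt{MNK}$.

**Proposition 1.** *Inequality (3) becomes false after any one of the following changes:*

*(a) replacing $NT_2$ by $T_2$, or $NT_3$ by $T_3$;*

*(b) keeping only the first weighting in Assumption 4;*

*(c) deleting the second condition in (2);*

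*(d) deleting $\rho$ without a further condition.*

*Proof.* See Appendix B. □

## IV. Related Work

The analysis of local SGD through a virtual average follows Stich [3]. Nonconvex versions were given by Yu et al. [4] and by Jiang and Agrawal [5]. The arguments of [4], and of Basu et al. [6] for compressed updates, control drift by the second moment of the gradient. That route is short, but it puts $\tau^2$ where (3) has $G^2$.

FedPAQ [7] treats unbiased quantization of model differences for identically distributed data. Haddadpour et al. [8] also treat heterogeneous data, using gradient tracking. Neither includes weight rounding. Our rounding estimate is that of Li et al. [2], and we reprove it.

Measuring drift from the start of the round is also an established idea, used by Karimireddy et al. [9] and recently by Wang et al. [10]. Morishita [11, Lemma D.10] gives an induction close to our Lemma 2. The nonconvex bounds in [9] and [10] concern the broadcast models, whereas $S_K$ includes every intermediate average.

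The simplifying step here is Lemma 3, which we have not seen used for this purpose. It allows the single-device drift bound to be used in a step-by-step descent argument. One estimate then replaces both consensus recursions and the second-moment lemma of [1].

## V. Conclusion

Under Assumptions 1–4 and the stated learning-rate conditions, the corrected bound of [1] follows from one displacement estimate and one descent inequality. The more general bound (1) also covers uncompressed uploads, $\bar\delta_g=0$, which (2) excludes.

## Appendix A. Proof of Theorem 1 and Corollary 1

### A.1 Additional Notation

Fix a round and condition on everything before it, so that $x$ is deterministic. Define the noise $\xi_n^h$ by

$$
y_n^{h+1}=y_n^h-\eta\nabla F_n(y_n^h)+\xi_n^h.
$$

Smoothness gives $F(a+z)\le F(a)+\langle\nabla F(a),z\rangle+\frac L2\|z\|^2$. Hence, for fixed $a$ and independent centered vectors $Z_n$,

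$$
\mathbb EF\Big(a+\sum_np_nZ_n\Big)\le F(a)+\frac L2\sum_np_n^2\,\mathbb E\|Z_n\|^2. \tag{5}
$$

All iterates have finite second moments by Assumptions 2 and 3, so the expectations below are finite.

### A.2 Key Lemmas

**Lemma 1 (Noise of one step).** *Given the preceding steps, $\xi_1^h,\dots,\xi_N^h$ are independent and centered, and $\mathbb E\|\xi_n^h\|^2\le s_n$.*

*Proof.* Independence and centering hold by construction. Condition also on the stochastic gradient $g$ of device $n$. Coordinate $j$ of $y_n^h-\eta g$ lies at distance $t\le\eta|g_j|$ from the grid, so its rounding variance is $t(\delta_{w,n}-t)\le\eta\delta_{w,n}|g_j|$. Sum over $j$ and use $\mathbb E\|g\|_1\le\sqrt d\,\tau$. The rounding error is centered given $g$, so its variance adds to the sampling variance, which is at most $\eta^2\sigma^2/M$. □

**Lemma 2 (Displacement of one device).** *Let $B_n=s_n+\eta^2H\|\nabla F_n(x)\|^2$. If $\lambda\le1/4$, then*

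$$
\mathbb E\|y_n^h-x\|^2\le\tfrac32hB_n\qquad(0\le h\le H).
$$

*Proof.* Write

$$
y_n^h-x=\Big[\sum_{i<h}\xi_n^i-\eta h\nabla F_n(x)\Big]-\eta\sum_{i<h}\big(\nabla F_n(y_n^i)-\nabla F_n(x)\big).
$$

By Lemma 1 the terms in the bracket are orthogonal in $L^2$, so the bracket has second moment at most $hB_n$. For $D_h=(\mathbb E\|y_n^h-x\|^2)^{1/2}$, the triangle inequality gives

$$
D_h\le\sqrt{hB_n}+\eta L\sum_{i<h}D_i.
$$

We have $D_0=0$. If $D_i\le\frac65\sqrt{iB_n}$ for $i<h$, then $\sum_{i<h}\sqrt i\le\frac23h^{3/2}$ yields $D_h\le(1+\frac45\lambda)\sqrt{hB_n}\le\frac65\sqrt{hB_n}$. Finally, $(6/5)^2<3/2$. □

**Lemma 3 (Descent with two gradients).** *Let $\eta L\le1/2$. For any points $x,y_1,\dots,y_N$, put $\bar y=\sum_np_ny_n$ and $m=\sum_np_n\nabla F_n(y_n)$. Then*

$$
F(\bar y-\eta m)\le F(\bar y)-\frac\eta4\Big(\|\nabla F(\bar y)\|^2+\|\nabla F(x)\|^2\Big)+\eta L^2\sum_np_n\|y_n-x\|^2.
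$$

*Proof.* Let $u=\nabla F(\bar y)$, $v=\nabla F(x)$ and $V=L^2\sum_np_n\|y_n-x\|^2$. By smoothness and Jensen's inequality, any two of $u,v,m$ are at squared distance at most $V$. For the pair $u,m$ this uses $\sum_np_n\|y_n-\bar y\|^2\le\sum_np_n\|y_n-x\|^2$.

Averaging $\|v\|^2\le2\|u\|^2+2V$ and $\|v\|^2\le2\|m\|^2+2V$ gives $\|u\|^2+\|m\|^2\ge\|v\|^2-2V$. Therefore

$$
\begin{aligned}
F(\bar y-\eta m)-F(\bar y)&\le-\eta\langle u,m\rangle+\frac\eta4\|m\|^2\\
&=-\frac\eta4\big(2\|u\|^2+\|m\|^2-2\|u-m\|^2\big)\\
&\le-\frac\eta4\big(\|u\|^2+\|v\|^2-4V\big).\qquad\square
\end{aligned}
$$

### A.3 Main Results

*Proof of Theorem 1.* Apply (5) conditionally to the noises of step $h$. Lemmas 1–3 give

$$
\begin{aligned}
\mathbb E\big[F(\bar y^{h+1})-F(\bar y^h)\big]\le{}&-\frac\eta4\Big(\mathbb E\|\nabla F(\bar y^h)\|^2+\|\nabla F(x)\|^2\Big)\\
&+\frac32\eta L^2h\sum_np_nB_n+\frac L2\sum_np_n^2s_n.
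\end{aligned} \tag{6}
$$

Given the local models, $x^+-\bar y^H$ is a weighted sum of independent centered upload errors. So (5) and Lemma 2 give

$$
\mathbb E\big[F(x^+)-F(\bar y^H)\big]\le\frac{3LH}4\sum_np_n^2\delta_{g,n}B_n. \tag{7}
$$

Add (6) for $0\le h<H$ to (7). The terms containing $B_n$ total $\frac{3LH}4\sum_nc_nB_n$. By Assumption 4,

$$
\sum_nc_nB_n\le\sum_nc_ns_n+2\eta^2Hc\big(G^2+\|\nabla F(x)\|^2\big).
$$

Consequently,

$$
\begin{aligned}
\frac\eta4\sum_{h<H}\mathbb E\|\nabla F(\bar y^h)\|^2\le{}&F(x)-\mathbb EF(x^+)+\frac{LH}4\sum_n(2p_n^2+3c_n)s_n\\
&+\frac{\eta H}4\Big(6\lambda cG^2-(1-6\lambda c)\|\nabla F(x)\|^2\Big).
\end{aligned}
$$

Since $6\lambda c\le1$, the term in $\|\nabla F(x)\|^2$ can be dropped. Take full expectations, sum over the $K/H$ rounds and divide by $\eta K/4$. This is (1). □

*Proof of Corollary 1.* If $\lambda>1/4$, the first condition in (2) forces $\bar\delta_g>2/5$, which contradicts the second. Hence $\lambda\le1/4$. Also $6\lambda c\le6\lambda^2+6\lambda\bar\delta_g\le1$, so Theorem 1 applies.

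Since $\lambda\le\bar\delta_g$, we have $c\le(2-1/H)\bar\delta_g\le\min\{2,H\}\bar\delta_g$. Thus

$$
\frac{4\Delta}{\eta K}=T_1,\qquad \frac{\eta L\sigma^2}M(2p+3c)\le NT_2,\qquad 6\lambda cG^2\le NT_3.
$$

The rest of (1) is $L\sqrt d\,\tau\sum_n(2p_n^2+3c_n)\delta_{w,n}$, and

$$
2p_n^2+3c_n\le2p_n^2(1+2\delta_{g,n})+3\eta L(H-1)p_n.
$$

This proves (3). Under (4), the right side of the last display is at most $2Hp_n^2(1+2\delta_{g,n})$, so $T_4$ alone suffices. Condition (4) holds for large $K$ because $\eta\to0$. If $p_n\delta_{g,n}$ is constant, it equals $\bar\delta_g\ge\eta L$, which again gives (4). □

## Appendix B. Proof of Proposition 1

This appendix is not used in Appendix A. In parts (a)–(c), take $d=H=M=1$ and $\delta_{w,n}=0$, so that $T_4=\rho=0$. Let $\phi(w)=w^2/2$ for $|w|\le1$ and $\phi(w)=|w|-1/2$ otherwise.

**Parts (a) and (b).** Take $N=26$, $p_n=1/N$, $L=1$ and $\bar w^0=0$. Device $n$ uses the stochastic gradient $\phi'(w)+\zeta_n$, where $|\zeta_n|\le1$ and $\sum_n\mathbb E\zeta_n=0$. Then $F=\phi$ and $T_1\le0$. A compressing device multiplies its upload by $0$ or $2$ with equal probability, so its $\delta_{g,n}$ is $1$. If at least one device compresses, (2) holds for large $K$.

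For $\eta\le1/2$, each iterate is a convex combination of the previous iterate and the points $-\zeta_n$. The iterates therefore stay in $[-1,1]$. The conditional mean of $\bar w^{k+1}$ is $(1-\eta)\bar w^k$, so $\mathbb E\bar w^k=0$.

Suppose the conditional variance of each step has expectation at least $\eta^2\nu$. Then $e_k=\mathbb E(\bar w^k)^2$ satisfies $e_{k+1}\ge(1-2\eta)e_k+\eta^2\nu$. It follows that $e_k\ge\frac{\eta\nu}2\big(1-(1-2\eta)^k\big)$, and so

$$
S_K\ge\frac{\eta\nu}2\Big(1-\frac1{2\sqrt{NK}}\Big). \tag{8}
$$

For (a), let every device compress, so that $\bar\delta_g=p=1/N$. The conditional variance is at least $\eta^2N^{-2}\sum_n\mathbb E_\zeta(\bar w^k+\zeta_n)^2$. Hence $\nu=1/N$ is valid in both of the following cases.

- If the $\zeta_n$ are fresh fair signs, then $\sigma=1$, $G=0$ and $T_2=6\eta/N^2$.
- If $\zeta_n=(-1)^n$, then $\sigma=0$, $G=1$ and $T_3=12\eta/N^2$.

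Since $12/26<1/2$, (8) contradicts the respective modified bound for all large $K$. Either case also refutes the printed bound.

For (b), let only device 1 compress. Take $\zeta_1=1$ and $\zeta_n=-1/(N-1)$ for $n>1$. Then $\sigma=0$, $\bar\delta_g=1/N^2$, and the first weighting permits $G^2=1/(N-1)$. The conditional variance is $\eta^2(\bar w^k+1)^2/N^2$, so $\nu=1/N^2$ is valid. But $NT_3=\frac{12}{25}\eta\nu$, which contradicts (8) for large $K$.

**Part (c).** Take $N=K=1$, $F=\phi/10$, $L=1/10$, exact gradients and $\bar w^0=1/2$. Let $Q_g(z)=(1\pm5)z$ with a fair sign, so that $\bar\delta_g=25$. The first condition in (2) holds. The next iterate is $0.2$ or $0.7$ with equal probability, which gives $\Delta<0$. The right side of (3) is therefore negative.

**Part (d).** In terms of $\eta$,

$$
T_1=\frac{4\Delta}{\eta K},\qquad NT_2=\frac{2\lambda\sigma^2}{M}(2\bar\delta_g+p),\qquad NT_3=12\lambda\bar\delta_gG^2.
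$$

Multiplying all losses by $a>0$ and dividing $\eta$ by $a$ preserves the iterates and $\lambda$, and multiplies every term of (3) by $a^2$. We may therefore build the example with $\eta=1/100$ and rescale it afterwards to have $\eta=\sqrt{MN/K}$.

Take $H=K=3$, $M=1$ and $\bar w^0=0$. For $(t,z)\in\mathbb R\times\mathbb R^q$, give every device the loss

$$
F(t,z)=1-\cos\big(t-\psi(z)\big),\qquad \psi(z)=1-e^{-\|z\|^2/2}.
$$

The gradient and Hessian of $\psi$ have norm at most one, so $\|\nabla F\|^2\le2$ and we may take $L=3$. Also $G=0$ and $T_1\le0$.

Device 1 has $p_1=1/2$, exact gradients, $\delta_{w,1}=0$ and $\delta_{g,1}=1$. The other devices share the remaining weight equally and have $\delta_{w,n}=1$ and $\delta_{g,n}=0$. Their gradient noise is $\pm(\eta q)^{-1}(0,1,\dots,1)$ with a fair sign. Thus $\sigma^2=1/(\eta^2q)$ and $\tau^2=2+\sigma^2$ are valid. Moreover $\lambda=0.09$ and $\bar\delta_g=1/4$, so (2) holds.

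Device 1 stays at the origin. After one step, every other device is at a point $(0,Z)$, where $Z$ is symmetric and $\|Z\|^2$ is binomial with parameters $q$ and $1/q$. In particular, $\|Z\|\ge1$ with probability at least $1/2$. By symmetry, the mean position of such a device after two steps is $(\eta b,0)$, where

$$
1\ge b=\mathbb E\sin\psi(Z)\ge\tfrac12\sin(1-e^{-1/2})>\tfrac16.
$$

Fix $q$ and let $N\to\infty$. By the law of large numbers, $\bar w^2\to(\eta b/2,0)$ in probability. Since $\nabla F$ is bounded and continuous,

$$
\liminf_{N\to\infty}S_K\ge\tfrac13\sin^2(\eta/12).
$$

This lower bound does not depend on $q$. On the other hand, $T_3=0$, $T_4\to0$ as $N\to\infty$, and $NT_2\le2\lambda/(\eta^2q)$. Choosing first $q$ and then $N$ large violates (3) without $\rho$. □
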